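# Average Reward Option-Critic Has Traps That Discounting Avoids

Claude

*Autonomous unpublished manuscript*

## Abstract

The average reward criterion was introduced into hierarchical option-critic learning to avoid the traps that mislead a discounted agent. We show that it has traps of its own. On one fixed six-state problem, which is a three-armed bandit with irrelevant observations, tabular average reward option-critic with exact gradients remains suboptimal by a constant for a time doubly exponential in the depth of the hierarchy. This happens from an open set of initial parameters. With any fixed discount factor, the number of such suboptimal iterates is at most linear in the number of options, from every initialization. We determine the worst-case flatness of these traps up to a constant in the exponent: it is $\exp(-\Theta(\min\{M,1/(1-\gamma)\}))$ for $M$ lowest-level options. When transition probabilities have bounded ratios, we also prove that such traps are impossible with two levels, appear with three, and disappear at every depth if termination probabilities are bounded away from one.

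## Introduction

An option hierarchy gives an agent memory, and the critic must assign credit through that memory as well as through the environment. Bacon, Harb, and Precup (2017) learn options by policy gradient. Riemer, Liu, and Tesauro (2018) extend the method to $N$ levels, and Riemer et al. (2020) derive a joint option-critic policy gradient (OCPG). Dharmavaram, Riemer, and Bhatnagar (2019) observe that delayed rewards can trap a discounted reward (DR) agent. They derive OCPG for the average reward (AR) criterion and give an asymptotic convergence theorem. We ask whether a useful rate can be attached to that theorem. With three or more levels it cannot, even for tabular policies, an exact critic and an environment without delayed rewards.

The following example shows the mechanism. A bandit has a *good* arm paying $1$ and a *poor* arm paying $5/6$. After each pull the agent sees a noisy signal of the arm it pulled. Suppose its options implement a counter that tends to rise after the good arm and fall after the poor arm. Suppose also that it pulls the good arm only when the counter is zero. In our construction, each unit on the counter costs about $2/3$ in future reward. Away from the ends of the counter, an exact AR critic therefore reports
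$$Q(\mathsf{poor})-Q(\mathsf{good})\approx-\tfrac16+\tfrac16\left(\tfrac23+\tfrac23\right)>0 .$$
The only improvable decision is at the top of the counter, which is almost never reached. The main difficulty is to make every termination and option selection that operates the counter locally optimal too.

For flat policies, Kumar et al. (2024) prove gradient domination and global convergence of projected AR policy gradient. Their domination constant is at most $3$ on our examples. The vanishing gradients of Agarwal et al. (2021) and the slow softmax dynamics of Li et al. (2021) come from long chains of environment states. We borrow the idea of a chain with a rarely visited end, but place the chain inside the agent. Toro Icarte et al. (2020) show that learned memory can defeat policy improvement under partial observability, whereas our environment is fully observed. Liu and Jing (2026) prove linear regret for a two-level termination rule that acts on estimated values, whereas our critic is exact. Sustaining an action through signal-dependent continuation values is an idea from repeated games (Abreu, Pearce, and Stacchetti 1990).

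## Tabular Option-Critic Policy Gradient

First, we fix the setting. The Markov decision process (MDP) is finite and has rewards in $[0,1]$. We call it **$\kappa$-uniform** if
$$0<P(s'|s,a)\le\kappa\,P(s'|\tilde s,\tilde a)\quad\text{for all }s,\tilde s,a,\tilde a,s'.$$
Let $\pi^*$ be an optimal deterministic flat policy, with average reward $J^*$, stationary distribution $d^*$ and differential value $h^*$. For $\gamma\in[0,1]$, put $H=1/(1-\gamma)$ and $b_\gamma=(1-\gamma)(\max h^*-\min h^*)$. The AR case is $\gamma=1$, $H=\infty$.

As in Shokrian Zini et al. (2020), we view an $N$-level hierarchy as a tree whose nodes are the tuples $o^{0:\ell}$. The root $o^0$ never terminates, and the $M$ leaves lie at depth $N-1$. On arrival in state $s$, options terminate from the active leaf upward, with probabilities $\beta(s,v)$, until one continues. Children are then selected downward with probabilities $\pi(\cdot|s,v)$, and the new leaf selects an action.

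There are thus two kinds of *decision point*: termination points $\langle s,v\rangle$ and selection points $(s,v)$. A selection point $(s,m)$ at a leaf $m$ is called a *pair*. The parameter $\theta$ has one probability vector $\theta_z$ for each decision point $z$.

The pairs form a Markov chain with kernel $K$, stationary distribution $d$ and average reward $J$. For $\gamma=1$ we require a single recurrent class. For $\gamma<1$, any stationary distribution may be used. Writing $v^-$ for the parent of $v$, the value functions are
$$
\begin{aligned}
Q_U(s,m,a)&=r(s,a)-J+\gamma\textstyle\sum_{s'}P(s'|s,a)\,U(s',m),\\
Q(s,m)&=\textstyle\sum_a\pi(a|s,m)\,Q_U(s,m,a),\\
Q(s,v)&=\textstyle\sum_w\pi(w|s,v)\,Q(s,w)\quad\text{for internal }v,\\
U(s,v)&=(1-\beta(s,v))\,Q(s,v)+\beta(s,v)\,U(s,v^-),
\end{aligned}
$$
with $U(s,o^0)=Q(s,o^0)$.

Let $q_z$ list the values of the choices at $z$. These are the $Q_U(s,m,a)$ at a pair, the $Q(s,w)$ at an internal selection point, and $Q(s,v)$ and $U(s,v^-)$ at $\langle s,v\rangle$. Let $\mu(z)$ be the stationary probability that a time step visits $z$. The OCPG iteration is
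$$\theta^{t+1}_z=\Gamma\big[\theta^t_z+\alpha_t\,\mu^t(z)\,q^t_z\big],\tag{1}$$
where $\Gamma$ is Euclidean projection onto the simplex.

For $\gamma=1$, the direction in (1) is the tabular case of the gradient of Dharmavaram, Riemer, and Bhatnagar (2019). For $\gamma<1$, it is the normalized gradient of Riemer et al. (2020) from the initial distribution $d$. Their formula has an extra factor $\gamma$ at points other than pairs, which affects none of our results.

We measure stationarity by the largest feasible first-order gain,
$$G_\gamma(\theta)=\max_{\theta'}\sum_z\mu(z)\,q_z\cdot(\theta'_z-\theta_z)=\sum_z\mu(z)R(z),\qquad R(z)=\max q_z-\theta_z\cdot q_z .$$
It vanishes exactly at the fixed points of (1).

## Traps in Three or More Levels

Next, we define the environments. For $k\ge2$, let $\Delta=1/(2k+2)$. The MDP $\mathcal B_k$ has states $(\sigma,c)\in\{+,-\}\times\mathbb Z_{k+1}$ and three actions. Neither rewards nor transitions depend on the current state.

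| action | reward | probability of each $(+,c)$ | probability of each $(-,c)$ |
|---|---|---|---|
| $\mathsf{good}$ | $1$ | $3\Delta/2$ | $\Delta/2$ |
| $\mathsf{poor}$ | $1-\Delta$ | $\Delta/2$ | $3\Delta/2$ |
| $\mathsf{null}$ | $0$ | $3\Delta/2$ | $\Delta/2$ |

This MDP is $3$-uniform, with $J^*=1$ and $b_\gamma=0$. Always playing $\mathsf{good}$ is optimal for every $\gamma$.

**Theorem 1 (Hierarchical Trap).** *Let $k\ge2$, $n\ge1$, $L=k^n$ and $N=2n+1$. On $\mathcal B_k$ there is an $N$-level hierarchy, with at most $k$ children per node and at most $3L$ leaves, and a parameter $\theta^\circ$ such that*
$$J^*-J(\theta^\circ)\ge\frac\Delta4,\qquad G_\gamma(\theta^\circ)\le3^{-L}\quad\text{for all }\gamma\in\Big[1-\frac{\Delta}{100L},\,1\Big].$$
*Such a parameter also exists for the complete $k$-ary hierarchy with $N$ levels.*

*Proof.* See Appendices A.1 and A.2. ∎

Taking $k=2$ fixes a six-state environment and makes $G_1$ doubly exponentially small in the depth. Taking $n=1$ fixes the depth at three and makes $G_1$ exponentially small in the number of options. Small perturbations of the parameter do not release the algorithm.

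**Theorem 2 (Escape Time).** *There is an absolute constant $C$ such that the following hold for either hierarchy in Theorem 1, with $\gamma=1$.*

*(a) Suppose $\max_z\|\theta^0_z-\theta^\circ_z\|_1\le L^{-C}$ and $\alpha_t\in(0,1]$. Then for all $t\le3^L/L^{C}$, the iterates of (1) are well defined and satisfy $J^*-J(\theta^t)\ge\Delta/5$.*

*(b) Suppose the agent follows one trajectory and applies $\theta_z\leftarrow\Gamma[\theta_z+\alpha_tq_z]$ at each visited point, with an exact critic and arbitrary $\alpha_t\ge0$. Started from $\theta^\circ$ at a suitable pair, it changes any parameter within $T$ steps with probability at most $T\,3^{1-L}$.*

*Proof.* See Appendix A.3. ∎

## Matching Convergence Guarantees

We now show that the construction cannot be made substantially flatter or shallower. For $\eta\in(0,1]$, let $\Theta_\eta$ be the set of parameters with $\beta(s,m)\le1-\eta$ at every leaf $m$. Let $G^\eta$ be $G_1$ with the maximum restricted to $\theta'\in\Theta_\eta$.

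**Theorem 3 (Gradient Domination).** *The following hold in every $\kappa$-uniform MDP.*

*(a) For every hierarchy, every $\gamma\in[0,1]$ and every integer $T\ge1$,*
$$J^*-J\le b_\gamma+\min\big\{\kappa^{4M}G_\gamma,\ \kappa^TG_\gamma+\gamma^T\big\}.$$

*(b) If $N=2$, then $J^*-J\le(\kappa+\kappa^3)\,G_1$, whatever the numbers of states and options.*

*(c) For every hierarchy and every $\theta\in\Theta_\eta$, we have $J^*-J\le(\kappa/\eta)\,G^\eta$. On $\mathcal B_2$, this factor is optimal up to a power of $\log(1/\eta)$ as $\eta\to0$.*

*Proof.* See Appendix A.4. ∎

By (a), every AR stationary point in these MDPs is globally optimal. An asymptotic analysis therefore cannot detect the traps.

**Corollary (Worst-Case Flatness).** *On $\mathcal B_2$, let $F(M,\gamma)$ be the infimum of $G_\gamma(\theta)$ over all hierarchies with at most $M$ leaves and all $\theta$ with $J^*-J\ge1/30$. For $\min\{M,H\}\ge1200$,*
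$$F(M,\gamma)=\exp\big(-\Theta(\min\{M,H\})\big).$$

*Proof.* Theorem 3(a) with $T=\lceil H\ln60\rceil$ gives $F\ge\max\{3^{-4M}/30,\,3^{-T}/60\}$, where only the first term is used if $\gamma=1$. For the upper bound, apply Theorem 1 with $k=2$ and $L$ the largest power of two not exceeding $\min\{M/3,H/600\}$. ∎

**Theorem 4 (Discounted Convergence).** *Let the MDP be $\kappa$-uniform, $\gamma<1$, $\alpha_t=\alpha\in(0,1]$, $\varepsilon\in(0,1)$ and $T=\lceil H\ln(2/\varepsilon)\rceil$. For every hierarchy and every initialization, at most*
$$\frac{16\,|\mathcal S|\,M\,H^2\kappa^{2T}}{\alpha\,\varepsilon^2}$$
*iterates of (1) satisfy $J^*-J(\theta^t)>b_\gamma+\varepsilon$.*

*Proof.* See Appendix A.5. ∎

On $\mathcal B_2$, with any fixed $\gamma<1$ and $\alpha$, DR-OCPG is therefore $1/30$-suboptimal for only $O(M)$ iterations. AR-OCPG can be $1/30$-suboptimal for $e^{\Omega(M)}$ iterations. The constant in $O(M)$ grows exponentially with $H$.

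## Numerical Illustration

Finally, we evaluate the closed forms of Appendix A.1. No simulation is involved. For $k=2$, $L=4$ and $\gamma=1$, we have $J=227/240$ and the following values.

| counter | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| action played | $\mathsf{good}$ | $\mathsf{poor}$ | $\mathsf{poor}$ | $\mathsf{poor}$ |
| stationary probability | $27/40$ | $9/40$ | $3/40$ | $1/40$ |
| $Q_U(\mathsf{poor})-Q_U(\mathsf{good})$ | $-33/120$ | $5/120$ | $1/120$ | $-11/120$ |

Only the last column can be improved. For $L=64$, the hierarchy has 13 levels and 190 leaves, loses at least $1/24$ per step, and has $G_1<10^{-30}$. The agent of Theorem 2(b) then changes a parameter within $10^{24}$ steps with probability below $10^{-6}$. By Theorem 3(b), a two-level hierarchy that loses as much has $G_1\ge1/720$.

## Conclusion and Future Work

An undiscounted critic accounts for the long-term consequences of an action, including those created by the agent's own options. With three or more levels, these consequences can sustain a poor policy for exponentially long. In uniform MDPs, restricting to two levels, discounting and capping the lowest termination probabilities each give a domination bound independent of the size of the hierarchy.

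Our lower bounds concern the simplex parameterization and a neighborhood of inverse-polynomial radius around a constructed parameter. They do not show that random initializations reach such traps, and this remains open. It would also be useful to know how far the two-level guarantee extends beyond uniform MDPs.

## Appendix

### A.1 The Counter

In A.1 and A.2 we assume $0\le1-\gamma\le\Delta/(100L)$. Note that $\Delta\le1/6$ and $L\ge2$.

The counter takes values in $\{0,\dots,L-1\}$. Arrival in a state triggers the following *moves*, with congruences taken modulo $k+1$:

- $(+,c)$ moves $i-1\to i$ for each $i\equiv c$ with $2\le i\le L-1$;
- $(-,c)$ moves $i\to i-1$ for each $i\equiv c$ with $1\le i\le L-1$;
- $(-,0)$ also moves $0\to1$.

In all other cases the counter is unchanged. The prescribed actions are $a_0=\mathsf{good}$ and $a_i=\mathsf{poor}$ for $i\ge1$.

Under these actions, each available upward step has probability $\Delta/2$ and each downward step has probability $3\Delta/2$. The stationary distribution is $d_i=3^{-i}d_0$, with $d_0=\frac{2/3}{1-3^{-L}}\le\frac34$. Hence
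$$\tfrac56\le J=1-\Delta(1-d_0)\le1-\tfrac\Delta4.\tag{2}$$

Let $V(i)$ be the value function of this chain for the rewards $r-J$ and discount $\gamma$. We normalize it by $\sum_id_iV(i)=0$, which is automatic if $\gamma<1$. Put $D_i=V(i)-V(i+1)$ for $0\le i\le L-2$, and $D_{-1}=D_{L-1}=0$.

**Lemma 1.** *We have $0\le D_i\le2/3$, and hence $|V(i)|\le L$. For $1\le i\le L-2$, we have $\gamma(D_i+D_{i-1})\ge51/50$.*

*Proof.* Subtracting consecutive Bellman equations gives $D_i=\Delta\mathbf 1_{i=0}+\gamma(WD)_i$ for $0\le i\le L-2$, where
$$(WD)_i=\tfrac\Delta2D_{i+1}+(1-2\Delta)D_i+\tfrac{3\Delta}2D_{i-1}.$$
The matrix $W$ is nonnegative, and $f_i=(i+1)/\Delta$ satisfies $Wf\le f-1$. Therefore $\sum_tW^t\mathbf 1\le L/\Delta$, and the system has a unique solution, which is nonnegative. For $\gamma=1$, substitution shows that the solution is
$$\bar D_i=\frac23\cdot\frac{1-3^{\,i+1-L}}{1-3^{-L}}\le\frac23 .$$
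For $1\le i\le L-2$, this gives $\bar D_i+\bar D_{i-1}\ge\frac23(\frac23+\frac89)=\frac{28}{27}$.

For general $\gamma$, we have $\bar D-D=(1-\gamma)(I-\gamma W)^{-1}W\bar D$. Thus
$$0\le\bar D-D\le\tfrac23(1-\gamma)L/\Delta\le\tfrac1{150}.$$
The last claim follows from $(1-\frac1{1200})(\frac{28}{27}-\frac1{75})>\frac{51}{50}$. ∎

Let $Q_U(i,a)$ be the value of playing $a$ once at counter value $i$ and then following the prescribed actions. The transition table gives
$$
\begin{aligned}
Q_U(0,\mathsf{good})-Q_U(0,\mathsf{poor})&=\Delta(1+\gamma D_0),\\
Q_U(i,\mathsf{poor})-Q_U(i,\mathsf{good})&=\Delta\big(\gamma(D_i+D_{i-1})-1\big)\qquad(i\ge1),\\
Q_U(i,\mathsf{null})&=Q_U(i,\mathsf{good})-1 .
\end{aligned}\tag{3}
$$
For $i\le L-2$, the action $a_i$ therefore beats both alternatives by at least $\Delta/50$. At $i=L-1$ it is within $\Delta$ of the best action. For every $i$,
$$Q_U(i,\mathsf{null})\le V(i)-\tfrac56.\tag{4}$$

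### A.2 Embedding the Counter in a Hierarchy

**The tree.** An *interval* is a set of integers $[a,a+k^j)\subseteq[0,L)$ with $0\le j\le n$ and $k^j\mid a$. The root is $[0,L)$. Each interval with $j\ge1$ has $k$ children, called *guards*, one for each of its subintervals of length $k^{j-1}$. That subinterval is in turn a child of its guard. The singleton intervals are leaves at depth $2n=N-1$, and we identify them with the counter values.

Each guard has at least one further child. These further children and all their descendants are called *sinks*. There are at most $2L$ guards, so attaching one path of sinks to each guard gives at most $3L$ leaves. Filling out the tree with sinks instead gives the complete $k$-ary hierarchy. The argument below covers both.

**Routes.** The *route* of a move is the tree path from its source leaf to its destination leaf. A route that contains a guard also contains the intervals immediately above and below that guard.

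**Lemma 2.** *The routes of the moves triggered by any one state are vertex-disjoint.*

*Proof.* It suffices to show that no two routes share an interval. A route between $i-1$ and $i$ contains $[a,a+k^j)$, for $j\ge1$, only if $i=a+tk^{j-1}$ with $0\le t\le k$. These $k+1$ numbers are distinct modulo $k+1$, because $k\equiv-1$. The route contains the leaf $\{a\}$ only if $i\in\{a,a+1\}$, and these two numbers are also distinct modulo $k+1$.

This handles all moves except $0\to1$, whose route lies in the subtree of $[0,k)$. Any other route that meets this subtree has $1\le i\le k$, so it is not triggered by $(-,0)$. ∎

Fix a state $s$. The highest node of a route of $s$ is its *apex*. Nodes before the apex are *rising*, and nodes after it are *falling*. Intervals and guards on no route of $s$ are *idle*. With $\xi=1/(10L)$, define $\theta^\circ$ at state $s$ as follows.

| node | $\beta$ | selection at an internal node | action at a leaf |
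|---|---|---|---|
| rising | $1$ | guard: a sink; interval: the preceding guard on its route | $\mathsf{null}$ |
| apex or falling | $0$ | the next node on its route | $a_i$ at leaf $i$ |
| idle | $0$ | guard: a sink; interval: any child | $a_i$ at leaf $i$ |
| sink | $1$ if internal, $\xi$ if a leaf | any child | $\mathsf{null}$ |

On arrival in $s$, a counter leaf either is the source of a move and follows its route, or remains active. By Lemma 2, the resulting leaf $i$ is not itself a source for $s$, so it plays $a_i$. The hierarchy thus runs the counter exactly.

Every guard lies on the route of some downward move, since its interval is a proper subset of $[0,L)$. If a sink leaf below that guard terminates in the corresponding state, control climbs to the guard and continues to the destination of the route. A sink leaf therefore returns to the counter with probability at least $\xi\Delta/2$ per step. It follows that there is a single recurrent class, that $J(\theta^\circ)$ is given by (2), and that $Q_U(s,i,a)=Q_U(i,a)$ at counter leaves.

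**Values of sinks.** Let $y$ be the largest value of $Q$ at a sink pair. All other pairs have value at most $L$, so
$$y\le-\tfrac56+\gamma(1-\xi)y+\gamma\xi\max\{y,L\}.$$
This excludes $y\ge L$. Hence $(1-\gamma+\gamma\xi)y\le-\frac56+\frac1{10}$. Since $1-\gamma+\gamma\xi\le1/(5L)$, we obtain $y\le-3L$. Selecting downward from a sink, a rising internal node or an idle guard ends at a sink leaf. All of these nodes therefore have $Q\le-3L$.

**Local optimality.** We divide the decision points into three classes.

- The *essential* points are the termination points of rising nodes, non-root apexes and idle leaves, together with the selection points of apexes, falling nodes and idle leaves. Pairs at leaf $L-1$ are excluded.
- The *free* points are the termination points of falling nodes.
- All remaining points are *dormant*.

Both choices at a free point lead to the destination of its route. Thus $q_z$ is constant there, and changing the free parameters changes neither $K$ nor any value.

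**Lemma 3.** *At each essential point, the choice made by $\theta^\circ$ beats every alternative by at least $\Delta/50$.*

*Proof.* For pairs, this follows from (3) and Lemma 1. At a rising leaf $i$, terminating is worth at least $V(i)-2/3$, while continuing is worth at most $V(i)-5/6$ by (4).

In all other cases the prescribed choice is worth at least $-L$. Every alternative is worth at most $-3L$, for the following reasons.

- Continuing at a rising internal node selects downward to a sink.
- Terminating at an apex or an idle leaf passes control to its guard. This guard is idle by Lemma 2, so it continues and selects a sink.
- The other children of a falling guard are sinks.
- The other children of an apex or a falling interval are guards, and by Lemma 2 these are rising or idle. ∎

*Proof of Theorem 1.* The bound on $J$ is (2). Essential and free points have $R(z)=0$. The only dormant points with $\mu(z)>0$ are pairs at leaf $L-1$ that play $a_{L-1}$. Hence $G_\gamma(\theta^\circ)\le\Delta\,d_{L-1}\le3^{-L}$. ∎

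### A.3 Escape Time

Here $\gamma=1$. We write "poly" for a quantity bounded by an absolute power of $L$. The number of decision points, the number of choices at each, $N$, $1/\Delta$ and $1/\xi$ are all poly. A superscript $\circ$ refers to $\theta^\circ$. Let $x_*$ be the pair with state $(+,0)$ and leaf $0$. In this subsection we normalize values by $Q(x_*)=0$, which does not affect (1).

At an essential point $z$, let $e_z$ be the probability under $\theta$ of not making the prescribed choice. Put
$$\delta(\theta)=\max_{z\text{ not free}}\|\theta_z-\theta^\circ_z\|_1,\qquad e(\theta)=\sum_{z\text{ essential}}\mu(z)\,e_z .$$

**Lemma 4.** *There is an absolute constant $C_0$ such that, if $\delta=\delta(\theta)\le L^{-C_0}$, then $\theta$ has a single recurrent class and the following hold.*

*(i) For all $z$, $\|q_z\|_\infty\le\mathrm{poly}$ and $\|q_z-q_z^\circ\|_\infty\le\mathrm{poly}\cdot\delta$. Each prescribed essential choice leads by at least $\Delta/100$, and $J^*-J\ge\Delta/5$.*

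*(ii) For every dormant $z$, $\mu(z)\le\mathrm{poly}\cdot(e(\theta)+3^{-L})$.*

*Proof.* Under $K^\circ$, sinks return to the counter in poly expected time. The counter reaches $0$ in poly expected time, because its drift is at most $-\Delta$. From leaf $0$, the next pair is $x_*$ with probability $3\Delta/2$. The expected hitting time $\tau(x)$ of $x_*$ is therefore at most some $\bar\tau=\mathrm{poly}$.

A time step visits fewer than $2N$ decision points, and resetting the non-free parameters to $\theta^\circ$ restores $K^\circ$. Hence $\|K(x,\cdot)-K^\circ(x,\cdot)\|_1\le2N\delta$. Choose $C_0$ so that $2N\delta\bar\tau\le1/2$. Then $K\tau\le\tau-1/2$ away from $x_*$. Expected hitting times of $x_*$ under $K$ are thus at most $2\bar\tau$, and there is a single recurrent class.

We use the following standard fact. If $f(x_*)=0$ and $(I-K)f=\varphi$, then $f(x)$ is the expected sum of $\varphi$ until $x_*$ is hit, so $\|f\|_\infty\le2\bar\tau\|\varphi\|_\infty$. The same holds for $K^\circ$, with $\bar\tau$ in place of $2\bar\tau$.

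(i) On pairs, $\|Q^\circ\|_\infty\le\bar\tau$. Let $r_\theta$ be the expected reward at each pair. Then
$$(I-K)(Q-Q^\circ)=\varphi-(J-J^\circ),\qquad\varphi=r_\theta-r_{\theta^\circ}+(K-K^\circ)Q^\circ .$$
Here $\|\varphi\|_\infty\le(1+2N\bar\tau)\delta$. Multiplying by $d$ gives $|J-J^\circ|\le\|\varphi\|_\infty$, and so $\|Q-Q^\circ\|_\infty\le4\bar\tau\|\varphi\|_\infty$.

Each entry of $q_z$ is an average of pair values, plus $r-J$ if $z$ is a pair. The averaging weights differ from those under $\theta^\circ$ by at most $2N\delta$ in $\ell_1$. This gives the two norm bounds. The remaining claims follow from Lemma 3 and (2), after enlarging $C_0$.

(ii) Let $X$ be the set of dormant pairs, so that $d^\circ(X)\le3^{1-L}$. In stationarity, a step deviates at some essential point with probability at most $e(\theta)$. A step that starts outside $X$ and does not deviate meets only essential and free points before the next pair, and it agrees with a coupled step of $K^\circ$. Therefore
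$$\sum_xd(x)\|K(x,\cdot)-K^\circ(x,\cdot)\|_1\le2e(\theta)+2N\delta\,d(X).$$
Let $f$ solve $(I-K^\circ)f=\mathbf 1_X-d^\circ(X)$ with $f(x_*)=0$, so that $\|f\|_\infty\le\bar\tau$. Since $dK=d$,
$$d(X)-d^\circ(X)=d(K-K^\circ)f\le2\bar\tau\,e(\theta)+\tfrac12d(X).$$
Thus $d(X)\le2\cdot3^{1-L}+4\bar\tau e(\theta)$. A dormant point is visited only in a step that starts in $X$ or deviates, so $\mu(z)\le d(X)+e(\theta)$. ∎

**Lemma 5.** *Let $p$ be a probability vector and $p'=\Gamma[p+v]$, where $v_1-v_j\ge\lambda\ge0$ for all $j\ne1$. Then $1-p'_1\le\max\{0,\,1-p_1-\lambda/2\}$.*

*Proof.* There is a scalar $y$ such that $p'_j=\max\{0,p_j+v_j-y\}$ for all $j$. If $v_1-y\ge\lambda/2$, then $p_1'\ge p_1+\lambda/2$. Otherwise $p'_j\le\max\{0,p_j-\lambda/2\}$ for all $j\ne1$, and summing over these $j$ gives the claim. ∎

*Proof of Theorem 2(a).* Let $\rho=L^{-C}$ with $C\ge C_0$, and suppose that $\delta(\theta^t)\le L^{-C_0}$ for all $t<T$. At an essential point, Lemmas 4 and 5 give
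$$e_z^{t+1}\le\max\{0,\ e_z^t-\alpha_t\mu^t(z)\Delta/200\}.$$
Thus $e^t_z$ is nonincreasing and at most $\rho$. The sum of $\alpha_t\mu^t(z)$ over those $t<T$ with $e_z^{t+1}>0$ is at most $200\rho/\Delta$, and at most one other $t<T$ has $e_z^t>0$. Hence
$$\sum_{t<T}\alpha_t\mu^t(z)e^t_z\le\rho\,(200\rho/\Delta+1),\qquad\text{and so}\qquad\sum_{t<T}\alpha_t\,e(\theta^t)\le\mathrm{poly}\cdot\rho .$$

Projection is nonexpansive, so a dormant block moves by at most $\mathrm{poly}\cdot\alpha_t\mu^t(z)$ in iteration $t$. Lemma 4(ii) now gives
$$\delta(\theta^T)\le\mathrm{poly}\cdot(\rho+T3^{-L}).$$
If $T\le3^L/L^C$ and $C$ is a sufficiently large absolute constant, the right side is at most $L^{-C_0}$. By induction, Lemma 4(i) applies to all iterates in the stated range. ∎

*Proof of Theorem 2(b).* Start at $x_*$. Until leaf $L-1$ is reached, only essential and free points are visited. The update fixes essential points by Lemmas 3 and 5, and it fixes free points because $q_z$ is constant there. The initial law of the counter is at most $d/d_0$ entrywise, and the counter chain preserves this bound. The chain is therefore at $L-1$ at any given time with probability at most $d_{L-1}/d_0=3^{1-L}$. A union bound completes the proof. ∎

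### A.4 Gradient Domination

Write $d(m)=\sum_sd(s,m)$ and $\nu(s,m)=\mu(\langle s,m\rangle)$. Then $\nu(\cdot,m)$ is $d(m)$ times a mixture of rows of $P$. For every mixture $p$ of rows, including $d^*$, it follows that
$$\nu(s,m)/\kappa\le d(m)\,p(s)\le\kappa\,\nu(s,m).\tag{5}$$
Let $G^{\rm act}=\sum_xd(x)R(x)\le G_\gamma$ be the contribution of the pairs.

**Proof of Theorem 3(a).** We prove the bound with $G^{\rm act}$ in place of $G_\gamma$. Let $K^*$ be the kernel obtained by keeping all terminations and option selections but taking actions from $\pi^*$. Corresponding entries of $K$ and $K^*$ are within a factor $\kappa$ of each other. Run $K^*$ from $x_0\sim d$. We claim that
$$\mathrm{law}(x_t)\le\kappa^{\min\{t,4M\}}\,d.\tag{6}$$

The bound $\kappa^t$ follows from $K^*\le\kappa K$. For the other bound, note that the two kernels have the same recurrent classes, so we may assume that $d$ is supported on one class. Let $d'$ be the stationary distribution of $K^*$ on that class. Let $\Pi(m'|s,m)$ be the probability that leaf $m$ hands control to leaf $m'$ on arrival in $s$. Then
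$$d(s,m')=\sum_md(m)\,p_m(s)\,\Pi(m'|s,m),$$
where each $p_m$ is a mixture of rows of $P$. The same formula holds for $d'$ with other mixtures. The leaf marginals of $d$ and $d'$ are therefore stationary for two irreducible matrices, on at most $M$ states, whose entries are within a factor $\kappa$.

The Markov chain tree theorem states that the stationary probability of a state is proportional to the sum, over spanning trees directed toward that state, of the product of the transition probabilities on the tree. The two marginals are thus within a factor $\kappa^{2M-2}$, as in O'Cinneide (1993). By the last display, $d$ and $d'$ are within a factor $\kappa^{2M}$. Invariance of $d'$ gives $\mathrm{law}(x_t)\le\kappa^{2M}d'\le\kappa^{4M}d$, which proves (6).

Along this trajectory,
$$Q(x_t)+R(x_t)\ge r_t-J+\gamma\,\mathbb E[Q(x_{t+1})\mid x_t].\tag{7}$$
For $\gamma=1$, averaging over $t$ and using (6) gives $J^*-J\le\kappa^{4M}G^{\rm act}$. The second bound is trivial in this case.

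For $\gamma<1$, drop the constant $-J$ from the rewards. Then $0\le Q\le H$ and $\mathbb E\,Q(x_0)=HJ$. Summing (7) with weights $\gamma^t$ over $t<T$ gives
$$HJ+\sum_{t<T}\gamma^t\,\mathbb ER(x_t)\ge\sum_{t\ge0}\gamma^t\,\mathbb Er_t-\gamma^TH .$$
Since $\mathbb Er_t=J^*+\mathbb Eh^*(s_t)-\mathbb Eh^*(s_{t+1})$, the infinite sum is at least $H(J^*-b_\gamma)$. By (6),
$$J^*-J\le b_\gamma+\gamma^T+\kappa^{\min\{T,4M\}}G^{\rm act}.$$
This is the second bound, and $T\to\infty$ gives the first. A similar truncation of likelihood ratios appears in Hu and Wager (2021). ∎

For parts (b) and (c), $\gamma=1$. Stationarity of $d^*$ under $\pi^*$ gives the identity
$$J^*-J=\sum_{s,m}d^*(s)\,d(m)\,\big[Q_U(s,m,\pi^*(s))-U(s,m)\big].\tag{8}$$

**Proof of Theorem 3(b).** The idea is that an option with small local regret can be much worse than another only if it rarely terminates, and in stationarity such an option is rarely entered. For options $o,o'$, put
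$$u(s)=U(s,o)-U(s,o'),\qquad\Lambda(o,o')=\max\Big\{0,\ \max_{s,a}\sum_{s'}P(s'|s,a)u(s')\Big\}.$$
For all $s$ and $a$,
$$Q_U(s,o,a)\le Q(s,o')+R(s,o')+\Lambda(o,o').\tag{9}$$
Abbreviate $\beta'=\beta(s,o')$ and define
$$\bar R(s,o')=R\langle s,o'\rangle+\beta'R(s,o^0)+(1-\beta')R(s,o').$$
We have $\mu(s,o^0)=\sum_{o'}\nu(s,o')\beta'$ and $\nu(s,o')(1-\beta')\le d(s,o')$. Hence $\sum_{s,o'}\nu(s,o')\bar R(s,o')\le G_1$.

The value $U(s,o)$ is an average of $Q(s,o^0)$ and $Q(s,o)$. By the definition of $R$ and by (9),
$$
\begin{aligned}
Q(s,o^0)-U(s,o')&\le R\langle s,o'\rangle,\\
Q(s,o)-U(s,o')&\le\beta'R(s,o^0)+(1-\beta')\big(R(s,o')+\Lambda(o,o')\big).
\end{aligned}
$$
Therefore $u(s)\le\bar R(s,o')+(1-\beta')\Lambda(o,o')$. If $\Lambda(o,o')>0$, averaging over a row $p$ that attains it gives
$$\Lambda(o,o')\sum_sp(s)\beta(s,o')\le\sum_sp(s)\bar R(s,o').$$
Let $\Phi(o')=\sum_s\nu(s,o')\beta(s,o')$ be the termination rate of $o'$. By (5),
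$$\Phi(o')\max_o\Lambda(o,o')\le\kappa^2\sum_s\nu(s,o')\bar R(s,o').\tag{10}$$

By (9), the bracket in (8) at $(s,o)$ is at most the nonnegative quantity
$$(1-\beta(s,o))R(s,o)+\beta(s,o)\sum_{o'}\pi(o'|s,o^0)\big(R(s,o')+\Lambda(o,o')\big).$$
By (5), we may bound its weight $d^*(s)d(o)$ by $\kappa\nu(s,o)$. We now use
$$d(s,o')=\nu(s,o')(1-\beta(s,o'))+\sum_o\nu(s,o)\beta(s,o)\pi(o'|s,o^0).$$
This shows that the $R$ terms total $\kappa G^{\rm act}$. Summed over $s$, it also shows that the rate of selecting $o'$ equals $\Phi(o')$. By (10), the $\Lambda$ terms therefore total at most $\kappa^3G_1$. ∎

**Proof of Theorem 3(c).** The bracket in (8) is at most $R(s,m)+(Q(s,m)-U(s,m))^+$. On $\Theta_\eta$, we have $d(s,m)\ge\eta\,\nu(s,m)$. Hence (5) gives
$$J^*-J\le\frac\kappa\eta\Big(G^{\rm act}+\sum_{s,m}\nu(s,m)\big(Q(s,m)-U(s,m)\big)^+\Big).$$
The expression in parentheses is the first-order gain from choosing greedy actions and setting $\beta(s,m)=0$ wherever $Q(s,m)>U(s,m)$. This change stays in $\Theta_\eta$, so the gain is at most $G^\eta$.

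For optimality, take $k=2$ and a power of two $L$ with $\log_3(1/\eta)\le L<2\log_3(1/\eta)$. In $\theta^\circ$, lower the termination probability of each rising leaf to $1-\eta$. For small $\eta$, the resulting $\theta$ lies in $\Theta_\eta$ and has $\delta(\theta)=2\eta\le L^{-C_0}$. Lemma 4 then gives $J^*-J\ge1/30$.

Essential points are at their best feasible parameters and contribute nothing to $G^\eta$. Free points contribute at most $\mathrm{poly}\cdot\eta$ by Lemma 4(i). Dormant points contribute at most $\mathrm{poly}\cdot\eta$ by Lemma 4(ii), since $e(\theta)\le\eta$ and $3^{-L}\le\eta$. Thus $G^\eta\le\eta\,(\log(1/\eta))^{O(1)}$. ∎

### A.5 Discounted Convergence

We adapt the policy improvement argument for flat projected gradient (Liu et al. 2023). Drop the constant $-J$, so that all values lie in $[0,H]$.

Fix an iteration and let $I_z=(\theta^{t+1}_z-\theta^t_z)\cdot q_z^t$. The vector $\theta^{t+1}_z$ maximizes
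$$\alpha\mu(z)\,(p-\theta_z^t)\cdot q^t_z-\tfrac12\|p-\theta^t_z\|_2^2$$
over probability vectors $p$. Compare it with the vector that moves a fraction $\lambda=\alpha\mu(z)R(z)/(2H)\le1/2$ of the way from $\theta_z^t$ to a greedy choice. This gives $\alpha\mu(z)I_z\ge\alpha\mu(z)\lambda R(z)-\lambda^2$, and hence
$$I_z\ge\frac{\alpha\,\mu(z)R(z)^2}{4H}\ge0 .$$
The inequality also holds when $\mu(z)=0$, since the block then does not move.

The change in value at a decision point $z$ equals $I_z$ plus the expected change at the next decision point under $\theta^{t+1}$, discounted by $\gamma$ when $z$ is a pair. Unrolling this identity expresses the change as a discounted sum of nonnegative terms. In particular, $Q^{t+1}(x)-Q^t(x)\ge I_x$ at every pair $x$.

Summing over pairs and iterations, and applying Jensen's inequality,
$$\frac{\alpha}{4H}\sum_t\big(G^{\rm act}(\theta^t)\big)^2\le|\mathcal S|\,M\,H .$$
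Since $\gamma^T\le\varepsilon/2$, the proof of Theorem 3(a) shows that every iterate with $J^*-J>b_\gamma+\varepsilon$ has $G^{\rm act}>\varepsilon\kappa^{-T}/2$. Substituting this into the last display proves Theorem 4. ∎
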